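\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}

\title{Cumulant Variational Formulas and Optimal Estimation of\\ Large R\'enyi Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
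Variational estimators of the Kullback-Leibler and R\'enyi divergences need a sample size that is exponential in the divergence, and in high-dimensional systems the divergence typically grows with the dimension. We show that this barrier can be removed in the absence of phase transitions, and we determine what replaces it. Suppose the log-likelihood ratio lies in a VC class of critics whose moment generating functions have no zeros near a real interval, and whose cumulant generating functions are of size $N$ there. We derive a variational formula whose objective involves only finitely many cumulants. The resulting estimator recovers a divergence of size $N$ to any fixed relative accuracy from polynomially many samples, and to constant additive accuracy from $\exp(O(\log^2N))$ samples. When the zero-free region is a strip of half-width $a$ we prove a matching lower bound. With $(N/m)^m$ samples, $m=O(\log N)$, the minimax error for the divergence of order $\alpha$ is $N\rho^m/m^2$ up to constants, where $\rho=\tanh(\pi\max\{|\alpha|,|\alpha-1|\}/4a)$. For local critics, such as convolutional networks on high-temperature lattice systems or on chains at any temperature, we estimate the divergence per site at a polynomial rate that does not depend on the dimension.
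\end{abstract}

\section{Introduction}
Divergences between probability measures are basic quantities in statistics, machine learning, and statistical mechanics, and they must often be estimated from samples. In high dimensions the standard approach is variational: the divergence is written as a supremum over test functions, called critics, and the expectations in the objective are replaced by sample averages \cite{NWJ,MINE}. For the R\'enyi family, Birrell, Dupuis, Katsoulakis, Rey-Bellet, and Wang \cite{BDKRW} proved the formula
\begin{align}\label{eq:DV}
R_\alpha(Q\|P)=\sup_{g}\left\{\frac{1}{\alpha-1}\log\int e^{(\alpha-1)g}dQ-\frac1\alpha\log\int e^{\alpha g}dP\right\},
\end{align}
which becomes the Donsker-Varadhan formula for the Kullback-Leibler (KL) divergence at $\alpha=1$. They showed that the associated neural-network estimators are consistent.

The main obstacle to this approach is the size of the divergence. The sample size in \cite[Section 6.4]{BDKRW} carries the factor $\exp(4M\max\{|\alpha|,|\alpha-1|\})$, where $M$ bounds the critic. When two systems of $N$ components differ at every component, both $M$ and the divergence are of order $N$. The integrals in \eqref{eq:DV} are then dominated by events of probability $e^{-cN}$, which a sample of realistic size never contains. McAllester and Stratos \cite{MS} showed that no distribution-free method avoids this: a lower confidence bound on the KL-divergence from $n$ samples cannot exceed $O(\log n)$.

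We show that the barrier can be overcome, using only independent samples from $Q$ and $P$ and with no model for their densities, when tilting by a critic does not cause a phase transition. Following Lee and Yang \cite{LY}, we express this by requiring that the moment generating functions of the critics have no zeros in a complex domain $D$ containing $0$, $\alpha$, and $\alpha-1$ (Definition \ref{def:zf}). Each term of \eqref{eq:DV} can then be recovered by analytic continuation from a small neighborhood of the origin, where the sample is informative. This gives a variational formula in the first $m$ cumulants of the critic (Theorem \ref{thm:formula}) and an estimator (Theorem \ref{thm:upper}).

Our main result is that this estimator is optimal. Let $N$ be the scale of the cumulant generating functions, so that the divergence can be as large as $N/2$, and let $D=\{|\Im z|<a\}$. For every real $\alpha$ and for $N\le n\le N^{O(\log N)}$ we prove
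\begin{align}\label{eq:preview}
\text{minimax error}\ \asymp\ \frac{N\rho^m}{m^2},\qquad\text{where }\ \Big(\frac Nm\Big)^m=n,\qquad \rho=\tanh\frac{\pi\max\{|\alpha|,|\alpha-1|\}}{4a}.
\end{align}
We also find the logarithm of the sample complexity, with its leading constant, throughout the subexponential range (Corollary \ref{cor:minimax}). In particular, $n$ samples determine divergences as large as $\exp(c\sqrt{\log n})$ to constant additive accuracy, and divergences as large as a power of $n$ to fixed relative accuracy. Formula \eqref{eq:preview} shows that $\alpha=1/2$ is the easiest order, that the problem becomes harder as $\alpha\to0,1$, and that it is harder still for $\alpha>1$. The same ordering was observed numerically in \cite[Section 5.1]{BDKRW}.

The lower bound (Theorem \ref{thm:lower}) uses a mean-field interaction. When the critic is a sum of local terms whose correlations decay, a much faster rate is possible: Theorem \ref{thm:local} estimates the divergence per site with error $O((V/n)^c)$, where $V$ is the VC dimension of a single term, regardless of the number of sites. Section \ref{sec:examples} verifies the hypotheses for several classes of systems, and Section \ref{sec:proofs} contains the proofs. The results are statistical; we do not analyze the numerical optimization over the critics.

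\subsection{Related Work}
Finite-sample bounds for neural divergence estimators appear in \cite{BDKRW,SG,SK,KVA}. Several are optimal in $n$ when the critics and the likelihood ratio are bounded by a fixed constant, but for the KL and R\'enyi divergences their constants grow exponentially with the range of the critic. The large variance at large divergence is studied in \cite{Poole,SE}. For the related problem of estimating a normalizing constant, a sample size exponential in the KL-divergence is necessary for importance sampling \cite{CD}, and for every estimator if only the divergence is constrained \cite{BS}. The established remedy is to bridge $P$ and $Q$ by intermediate distributions \cite{RXG}, and polynomial guarantees are known when a suitable path can be sampled \cite{Kolmogorov,CHR}. Our estimators use samples from the two endpoints only.

Several ingredients are borrowed. Cumulant expansions of free energy differences go back to Zwanzig \cite{Zwanzig} and have long been used as estimators \cite{Hummer}; high-order cumulants are related to Lee-Yang zeros in \cite{FG}. Computing a zero-free partition function from a few Taylor coefficients of its logarithm is Barvinok's method \cite{Barvinok}, and Patel and Regts \cite{PR} made it run in polynomial time on graphs of bounded degree. Theorems \ref{thm:upper} and \ref{thm:local} are statistical counterparts of these two results, in which the model and the critic are unknown and the coefficients are noisy. For continuation by conformal mapping see \cite{CoD}, and for extrapolation from noisy data see \cite{DT}. Trimming is combined with ratio-type VC bounds in \cite{Mendelson}. To our knowledge, the subexponential guarantees for variational divergence estimation, the lower bound, and the rate \eqref{eq:preview} are new.

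\section{Background on R\'enyi Divergences and Zero-Free Critics}
Let $Q$ and $P$ be mutually absolutely continuous probability measures on a measurable space $\Omega$. We use the normalization of \cite{BDKRW},
\begin{align}
R_\alpha(Q\|P)=\frac1{\alpha(\alpha-1)}\log\int(dQ/dP)^\alpha dP,\qquad\alpha\in\R\setminus\{0,1\},
\end{align}
and let $R_1(Q\|P)=R_0(P\|Q)$ be the KL-divergence. Then $R_\alpha(Q\|P)=R_{1-\alpha}(P\|Q)$ for all $\alpha$. For a probability measure $\mu$ and a measurable $g:\Omega\to\R$ write
\begin{align}
K^g_\mu(z)=\log\int e^{zg}d\mu,\qquad \Lambda^g_\mu(t)=\frac{K^g_\mu(t)}{t}\quad(t\ne0),\qquad\Lambda^g_\mu(0)=\int g\,d\mu .
\end{align}
The objective in \eqref{eq:DV} and its supremum over a class of critics $\Gamma$ are
\begin{align}
H_\alpha[g]=\Lambda^g_Q(\alpha-1)-\Lambda^g_P(\alpha),\qquad R^\Gamma_\alpha(Q\|P)=\sup_{g\in\Gamma}H_\alpha[g].
\end{align}
Whenever both terms are finite we have $H_\alpha[g]\le R_\alpha(Q\|P)$, with equality if $g-\log(dQ/dP)$ is constant. This is \cite[Theorem 3.1 and Corollary 3.2]{BDKRW}, and for $\alpha=0,1$ it is the Donsker-Varadhan formula. Hence $R_\alpha^\Gamma=R_\alpha$ if $\log(dQ/dP)\in\Gamma+\R$. If $\log(dQ/dP)$ is only within uniform distance $\eta$ of $\Gamma+\R$, then $0\le R_\alpha-R^\Gamma_\alpha\le2\eta$.

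Fix $\alpha\in\R$. Throughout, $D\subsetneq\mathbb{C}$ is an open convex set that is symmetric about the real axis and contains $0$, $\alpha$, and $\alpha-1$. It may be an arbitrarily thin rectangle. Let $\varphi$ be the conformal map of $D$ onto the unit disc with $\varphi(0)=0$ and $\varphi'(0)>0$. It is real and increasing on $D\cap\R$. Define
\begin{align}
\rho=\max\{|\varphi(\alpha)|,|\varphi(\alpha-1)|\}\in(0,1).
\end{align}
For the strip $S_a=\{|\Im z|<a\}$ we have $\varphi(z)=\tanh(\pi z/4a)$, and $\rho$ is as in \eqref{eq:preview}. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\alpha$ and $D$ and may change from line to line.

\begin{definition}\label{def:zf}
Let $N\geq1$. We say that $g$ is {\bf $(D,N)$-zero-free under $\mu$} if:
\begin{enumerate}
\item For all $z\in D$ we have $e^{zg}\in L^1(\mu)$ and $\int e^{zg}d\mu\neq0$.
\item The holomorphic logarithm $K^g_\mu$, with $K^g_\mu(0)=0$, satisfies $|(K_\mu^g)''|\le N$ on $D$.
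\end{enumerate}
\end{definition}

The definition involves only the law of $g$. It requires no densities, and it is unaffected by an embedding of $\Omega$ into a larger space.

The number $N$ sets the scale of the divergence. Suppose $g^*=\log(dQ/dP)$ is $(D,N)$-zero-free under $Q$ and $P$. Since $K_Q^{g^*}(t)=K_P^{g^*}(1+t)$, we have $(K_P^{g^*})''\le N$ on the convex hull of $\{0,1,\alpha\}$. The divergence is the second divided difference of $K_P^{g^*}$ at these three points, so
\begin{align}\label{eq:trivial}
0\le R_\alpha(Q\|P)\le N/2 .
\end{align}
The upper bound is attained by Gaussians with identity covariance whose means are $\sqrt N$ apart.

\begin{remark}\label{rem:bounded}
For bounded critics the second condition is automatic. Suppose $|g|\le M$ with $M\geq 1$, and suppose the first condition holds on a bounded convex domain $D'\supset\overline D$. Then $\Re K^g_\mu\le M\sup_{D'}|z|$ on $D'$. The Borel-Carath\'eodory inequality, transported to $D'$ by a conformal map, and Cauchy's estimate show that $g$ is $(D,CM)$-zero-free with $C=C(D,D')$.
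\end{remark}

\section{Cumulant Variational Formula for the R\'enyi Divergences}
Given a power series $K(z)=\sum_{j\ge1}k_jz^j$, expand $K''(\varphi^{-1}(w))=\sum_{j\ge0}b_jw^j$. For an integer $m\ge2$ and $t\in\{\alpha,\alpha-1\}$ define
\begin{align}\label{eq:T}
T_{m,t}[K]=k_1+t\sum_{j=0}^{m-2}b_j\int_0^1(1-u)\varphi(tu)^jdu=\sum_{j=1}^m\tau_{m,t,j}\,k_j .
\end{align}
The second expression is valid because $b_j$ is a linear combination of $k_2,\dots,k_{j+2}$. The weights $\tau_{m,t,j}$ are real and depend only on $D$, $m$, $t$, and $j$. When $K=K^g_\mu$, the number $j!\,k_j$ is the $j$th cumulant of $g$ under $\mu$. The following theorem is proved in Section \ref{sec:proof_formula}.

\begin{theorem}[Cumulant Variational Formula]\label{thm:formula}
For $m\ge2$ and $t\in\{\alpha,\alpha-1\}$ the weights satisfy
\begin{align}\label{eq:weights}
\sum_{j=1}^m|\tau_{m,t,j}|\le C^m,
\end{align}
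and every $g$ that is $(D,N)$-zero-free under $\mu$ satisfies
\begin{align}\label{eq:bias}
\big|T_{m,t}[K^g_\mu]-\Lambda^g_\mu(t)\big|\le CN\rho^m/m^2 .
\end{align}
Consequently, if $\log(dQ/dP)\in\Gamma+\R$ and every $g\in\Gamma$ is $(D,N)$-zero-free under $Q$ and $P$, then
\begin{align}\label{eq:formula}
\Big|R_\alpha(Q\|P)-\sup_{g\in\Gamma}\big\{T_{m,\alpha-1}[K^g_Q]-T_{m,\alpha}[K^g_P]\big\}\Big|\le CN\rho^m/m^2 .
\end{align}
\end{theorem}

We note three features of \eqref{eq:formula}.
\begin{enumerate}
\item The objective is a polynomial in the first $m$ moments of $g$ under $Q$ and $P$. No exponential of the critic is integrated.
\item For $m=2$ the objective is $\int g\,dQ-\int g\,dP-\frac12\big((1-\alpha)\Var_Qg+\alpha\Var_Pg\big)$. If $D$ is a disc centered at $0$, it is the truncated cumulant series. For other domains that series may diverge, and \eqref{eq:T} resums it.
\item For an exponential family with sufficient statistic $S$ and critics $\theta\cdot S$, the objective is a polynomial of degree at most $m$ in $\theta$. As in \cite[Section 3.1]{BDKRW}, neither a partition function nor an auxiliary distribution is needed.
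\end{enumerate}

\section{Statistical Estimation of Large R\'enyi Divergences}
We observe independent samples $X_1,\dots,X_n\sim Q$ and $Y_1,\dots,Y_n\sim P$. To ensure that suprema are measurable, critic classes are assumed to be parametrized by a Borel subset of a Polish space, jointly measurably in the parameter and the argument.

\begin{assumption}\label{as:main}
\leavevmode
\begin{enumerate}
\item Every $g\in\Gamma$ is $(D,N)$-zero-free under $Q$ and under $P$.
\item The sets $\{g>t\}$, $g\in\Gamma$, $t\in\R$, form a class of VC dimension at most $V$, where $V\ge1$.
\item $\log(dQ/dP)\in\Gamma+\R$.
\end{enumerate}
\end{assumption}

One can take $V=k+1$ for a $k$-parameter exponential family, and $V=O(WL\log W)$ for ReLU networks with $W$ weights and $L$ layers \cite{BHLM}.

Assumption \ref{as:main} does not rescue the usual estimator, which inserts the empirical measures into \eqref{eq:DV}. Let $P$ and $Q$ be unit-variance Gaussians on $\R$ with means $0$ and $\sqrt N$, and let $\Gamma$ consist of the exact critic $g(x)=\sqrt Nx$. Each empirical $\Lambda^g(t)$ lies between the smallest and largest sampled values of $g$, so with high probability the estimate is $N+O(\sqrt{N\log n})$. For every $\alpha$ and every $n=e^{o(N)}$, this is asymptotically twice the true value.

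\subsection{The Estimator}
We replace the cumulants in \eqref{eq:formula} by those of a trimmed sample. For a confidence parameter $\delta\in(0,1)$ set
\begin{align}
\lambda_n=\frac{16}{n}\big(V\log(2n+1)+\log(32/\delta)\big),
\end{align}
and suppose $\lambda_n\le1/4$. Let $F_n$ be the empirical distribution function of the values of $g$ on the sample from $\mu\in\{Q,P\}$. Removing mass $\lambda_n$ from each end gives the distribution function
\begin{align}
\widetilde F_n=\min\Big\{1,\max\Big\{0,\frac{F_n-\lambda_n}{1-2\lambda_n}\Big\}\Big\}.
\end{align}
Let $\widehat K^g_\mu$ be the Taylor series of $\log\int e^{zt}d\widetilde F_n(t)$ at $0$, and define
\begin{align}\label{eq:est}
\widehat H_\alpha[g]=T_{m,\alpha-1}[\widehat K^g_Q]-T_{m,\alpha}[\widehat K^g_P],\qquad \widehat R^{n,m}_\alpha=\sup_{g\in\Gamma}\widehat H_\alpha[g].
\end{align}

\begin{theorem}[Upper Bound]\label{thm:upper}
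There are $c,C>0$ with the following property. Suppose items 1 and 2 of Assumption \ref{as:main} hold, $2\le m\le cN$, and
\begin{align}\label{eq:n_upper}
\lambda_n\le(cm/N)^m .
\end{align}
Then with probability at least $1-\delta$,
\begin{align}
\sup_{g\in\Gamma}\big|\widehat H_\alpha[g]-H_\alpha[g]\big|\le CN\rho^m/m^2 .
\end{align}
If item 3 also holds, then $|\widehat R_\alpha^{n,m}-R_\alpha(Q\|P)|\le CN\rho^m/m^2$ on the same event.
\end{theorem}

The proof is in Section \ref{sec:proof_upper}. By Remark \ref{rem:bounded}, for zero-free critics bounded by $M$ the theorem replaces the factor $e^{CM}$ in the sample size of \cite{BDKRW} by $M^{O(\log(M/\epsilon))}$, where $\epsilon$ is the additive error.

\subsection{Optimality of the Estimator}
The next theorem applies to all estimators, variational or not. It is proved in Section \ref{sec:proof_lower}.

\begin{theorem}[Lower Bound]\label{thm:lower}
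Let $D=S_a$. There is $c>0$ such that for every even $m$ with $2\le m\le cN$ there are a class $\Gamma$ of two monotone functions on $\R$ and two pairs $(Q_0,P_0)$, $(Q_1,P_1)$ with the following properties. Both pairs satisfy Assumption \ref{as:main} with $V=1$, and if
\begin{align}\label{eq:n_lower}
n\le N^{-2}(cN/m)^m
\end{align}
then every estimator $\widehat R$ satisfies
\begin{align}
\max_{i=0,1}\ \mathbb{P}_{Q_i,P_i}\Big(|\widehat R-R_\alpha(Q_i\|P_i)|\ge cN\rho^m/m^2\Big)\ge\frac25 .
\end{align}
\end{theorem}

Fix $\alpha$, $D$, $N$, and $V$. The minimax error $\epsilon^*(n)$ is the infimum of those $\epsilon$ for which every $(\Omega,\Gamma)$ admits an estimator whose error is at most $\epsilon$, with probability at least $2/3$, at all pairs satisfying Assumption \ref{as:main}. The sample complexity is $n^*(\epsilon)=\min\{n:\epsilon^*(n)\le\epsilon\}$.

\begin{corollary}[Minimax Rate]\label{cor:minimax}
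Let $D=S_a$, fix $A\ge1$, and suppose $V\le N^A$.
\begin{enumerate}
\item Let $N\ge N_0$ and $N\le n\le N^{A\log N}$, and let $m\in[1,N/e]$ solve $(N/m)^m=n$. Then
\begin{align}
c\,N\rho^m/m^2\le\epsilon^*(n)\le C\,N\rho^m/m^2 .
\end{align}
Here $N_0$, $c$, and $C$ depend only on $\alpha$, $a$, and $A$.
\item Let $m_\epsilon=\log(N/\epsilon)/\log(1/\rho)$. If $m_\epsilon\to\infty$ and $m_\epsilon/N\to0$, then
\begin{align}\label{eq:complexity}
\log n^*(\epsilon)=(1+o(1))\,m_\epsilon\log(N/m_\epsilon).
\end{align}
In particular, for fixed $\epsilon$ we have $\log n^*(\epsilon)\sim\log^2N/\log(1/\rho)$.
\end{enumerate}
\end{corollary}

For example, when $a=1$ the exponent \eqref{eq:complexity} for the KL-divergence is about $2.3$ times the exponent for $\alpha=1/2$, and for $\alpha=2$ the ratio is about $11$. We prove that the base $\rho$ is optimal only for strips. However, Theorem \ref{thm:lower} remains valid for any $D\subset S_a$, with the $\rho$ of $S_a$. Thus \eqref{eq:complexity} holds up to a constant factor for every bounded $D$.

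It is essential that Definition \ref{def:zf} refers to complex $z$. Bounding the variance of the critic under all the relevant real tilts is not enough.

\begin{proposition}\label{prop:real}
Let $I\subset\R$ be a bounded interval, and replace item 1 of Assumption \ref{as:main} by the condition $(K^g_\mu)''\le N$ on $I$ for $g\in\Gamma$ and $\mu\in\{Q,P\}$. Then there is $c=c(\alpha,I)>0$ such that $\epsilon^*(n)\ge cN$ for all large $N$ and all $n\le e^{cN}$.
\end{proposition}

\subsection{Dimension-Free Estimation with Local Critics}
Now let $N$ be the number of sites of a known connected graph $\cG$ of maximal degree at most $d$. Suppose each critic is given as a sum $g=\sum_{i=1}^Ng_i$, as in a convolutional network with a final pooling layer. For a multi-index $\nu\neq0$, let $k_\nu$ be the coefficient of $z^\nu$ in $\log\int\exp(\sum_iz_ig_i)d\mu$. Let $\ell(\nu)$ be the size of the smallest connected set of sites that contains the support of $\nu$.

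\begin{assumption}\label{as:local}
There are $B\ge1$ and $b\in(0,1]$ such that the following hold for all $g\in\Gamma$, $\mu\in\{Q,P\}$, and sites $i$.
\begin{enumerate}
\item $0\le g_i\le B$, and $g$ is $(D,BN)$-zero-free under $\mu$.
\item The joint cumulants decay: $\sum_{\nu:\,\nu_i>0}|k_\nu|\,b^{|\nu|}e^{b\ell(\nu)}\le1$.
\end{enumerate}
In addition, for each $i$ the sets $\{g_i>t\}$, $g\in\Gamma$, $t\in\R$, have VC dimension at most $V$, where $V\geq 1$.
\end{assumption}

Let $\widehat k_\nu$ be the coefficient computed from the empirical measure and then clipped to $[-b^{-|\nu|},b^{-|\nu|}]$. For an integer $\ell$, define $\widehat R^{\rm loc}_\alpha$ by \eqref{eq:est} with
\begin{align}
\widehat K^g_\mu(z)=\sum_{|\nu|\le m,\ \ell(\nu)\le\ell}\widehat k_\nu\, z^{|\nu|}.
\end{align}

\begin{theorem}[Dimension-Free Rate]\label{thm:local}
Suppose Assumption \ref{as:local} holds and $n\ge V$. There are $c,C>0$, depending only on $\alpha,D,d,B,b$, and a choice of $m,\ell\le C\log(2n/V)$, such that
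\begin{align}
\frac1N\,\E\big|\widehat R^{\rm loc}_\alpha-R^\Gamma_\alpha(Q\|P)\big|\le C\,(V/n)^c .
\end{align}
\end{theorem}

Hence, if $\log(dQ/dP)\in\Gamma+\R$, then $V(CN/\epsilon)^{C}$ samples give $R_\alpha(Q\|P)$ with additive error $\epsilon$. By Corollary \ref{cor:minimax}, zero-freeness alone does not permit such a polynomial bound. The proof is in Section \ref{sec:proof_local}. We do not claim that the exponent $c$ is optimal.

\section{Examples}\label{sec:examples}
Our hypotheses concern every critic in $\Gamma$, so they must come from structural information about the system. This section gives three sources of such information. Throughout, $T=|\alpha|+2$.

\subsection{Example: Gibbs Measures with Convolutional Critics}
Let $\pi$ be a product probability measure on a product of arbitrary measurable spaces, and let
\begin{align}\label{eq:gibbs}
dP\propto\exp\Big(\sum_{i=1}^NU_i\Big)d\pi,\qquad dQ\propto\exp\Big(\sum_{i=1}^NU_i'\Big)d\pi .
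\end{align}
The measure $\pi$ and the potentials are unknown.

\begin{proposition}\label{prop:gibbs}
Items 1 and 2 of Assumption \ref{as:local} hold, with $D$, $d$, $B$, and $b$ independent of $N$, in each of the following cases.
\begin{enumerate}
\item Chains at any temperature: the functions $U_i$, $U'_i$, $g_i$ depend only on $(x_{i-1},x_i)$, and $|U_i|,|U_i'|\le\beta$, $0\le g_i\le\beta$ for an arbitrary fixed $\beta>0$.
\item Lattice systems at high temperature: the functions $U_i$, $U'_i$, $g_i$ depend only on the variables at $i$ and its neighbors in a connected graph of degree at most $d_0$, and the same bounds hold with $\beta\le\beta_0(\alpha,d_0)$.
\end{enumerate}
\end{proposition}

The proof, a cluster expansion, is in Section \ref{sec:proof_gibbs}. Chains of any fixed range are covered by grouping sites. Suppose the differences $U_i'-U_i$ are, up to constants, the terms of a critic in $\Gamma$. Then Theorem \ref{thm:local} estimates $R_\alpha(Q\|P)/N$ from a number of samples independent of $N$. The potentials $U_i$ themselves can be arbitrary bounded measurable functions, so $P$ and $Q$ need not be learnable. Variables on which the critics do not depend may be hidden.

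\subsection{Example: Ferromagnets in a Field}
Let $P$ and $Q$ be Ising models on $\{-1,1\}^N$ with the same unknown nonnegative couplings, on any graph and at any temperature. Suppose their external fields are at least $h>0$ at every site and differ by at most $h/T$. Let $\Gamma=\{x\mapsto\theta\cdot x:\|\theta\|_\infty\le h/T\}$. The Lee-Yang theorem \cite{LY} states that the partition function is nonzero when all the fields have positive real part. The moment generating functions therefore have no zeros in $\{|\Re z|<T\}$. By Remark \ref{rem:bounded}, Assumption \ref{as:main} holds with scale $O(N)$ and $V=N+1$, for any bounded $D$ whose closure lies in this region.

\subsection{Example: Determinantal Point Processes}
Let $P$ be a determinantal point process on a finite set of any size, with unknown Hermitian kernel $0\le\mathsf K\le I$ and expected number of points $\tr\mathsf K\le N$. Consider critics $g(X)=\sum_{x\in X}h(x)$ with $|h|\le B$, and let $dQ\propto e^{g^*}dP$ for one such critic. Up to a constant factor, the moment generating function of $g$ is $\det A(z)$, where
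\begin{align}
A(z)=I-\mathsf K+\mathsf K^{1/2}e^{h_0+zh}\,\mathsf K^{1/2}.
\end{align}
Here functions act as diagonal matrices, with $h_0=0$ for $P$ and $h_0=h^*$ for $Q$. On $D=\{|\Re z|<T,\ |\Im z|<1/B\}$ the Hermitian part of $A$ is at least $e^{-(T+1)B}\cos(1)\,I$, so $A^{-1}$ exists and is bounded. The matrices $A'$ and $A''$ have bounded operator norm and trace norm $O(N)$. Hence
\begin{align}
(\log\det A)''=\tr(A^{-1}A'')-\tr(A^{-1}A'A^{-1}A')=O(N),
\end{align}
and the critics are $(D,O(N))$-zero-free. Theorem \ref{thm:upper} applies to any VC class of such critics, with no assumption of spatial decay.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of the Cumulant Variational Formula}\label{sec:proof_formula}
\begin{proof}[Proof of Theorem \ref{thm:formula}]
Choose $c_0\in(0,1)$ such that $|\varphi^{-1}(w)|\le1$ for $|w|\le c_0$. For $K(z)=z^j$ with $j\le m$, Cauchy's estimate gives $|b_i|\le m^2c_0^{-i}$. Hence $|\tau_{m,t,j}|\le1+|t|m^3c_0^{-m}$, which proves \eqref{eq:weights}.

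Now let $K=K^g_\mu$. If $t=0$ then the left side of \eqref{eq:bias} vanishes, so assume $t\ne0$. Taylor's formula gives
\begin{align}
\Lambda^g_\mu(t)=k_1+t\int_0^1(1-u)K''(tu)\,du .
\end{align}
The function $K''\circ\varphi^{-1}$ is bounded by $N$ on the unit disc, so $|b_j|\le N$ for all $j$. Therefore
\begin{align}
\big|T_{m,t}[K]-\Lambda^g_\mu(t)\big|\le\frac{|t|N}{1-\rho}\int_0^1(1-u)|\varphi(tu)|^{m-1}du .
\end{align}
Since $\varphi'$ has a positive lower bound between $0$ and $t$, we have $|\varphi(tu)|\le\rho-c(1-u)\le\rho e^{-c(1-u)}$. The integral is thus at most $\rho^{m-1}/(c(m-1))^2$, which proves \eqref{eq:bias}. Applying \eqref{eq:bias} to both terms of $H_\alpha[g]$ and taking the supremum gives \eqref{eq:formula}.
\end{proof}

\subsection{Proof of the Upper Bound}\label{sec:proof_upper}
We use the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}. Let a class of sets have shatter function $\mathbb S$, let $\mu_n$ be the empirical measure of $n$ samples from $\mu$, and let $\zeta^2\geq4(\log\mathbb S(2n)+\log(4/\delta'))/n$. Then each of the inequalities
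\begin{align}\label{eq:VC}
\mu(A)-\mu_n(A)\le\zeta\sqrt{\mu(A)},\qquad\mu_n(A)-\mu(A)\le\zeta\sqrt{\mu_n(A)}
\end{align}
holds simultaneously for all $A$ in the class with probability at least $1-\delta'$.

\begin{lemma}\label{lem:cdf}
Suppose $\lambda_n\le1/4$. With probability at least $1-\delta$, for both $\mu\in\{Q,P\}$ and all $g\in\Gamma$, the distribution function $F$ of $g$ under $\mu$ satisfies
\begin{align}
|\widetilde F_n-F|\le4\sqrt{\lambda_n\min\{F,1-F\}}\quad\text{on }\R .
\end{align}
\end{lemma}
\begin{proof}
The sets $\{g>t\}$ and their complements have $\mathbb S(2n)\le2(2n+1)^V$. Apply \eqref{eq:VC} to both samples with $\delta'=\delta/4$ and $\zeta=\sqrt{\lambda_n}/2$. With probability at least $1-\delta$ we obtain $|\sqrt{F_n}-\sqrt F|\le\zeta$, and the same bound for $1-F_n$ and $1-F$.

At a point where $F\le\zeta^2$ we have $F_n\le4\zeta^2=\lambda_n$. Thus $\widetilde F_n=0$ and $|\widetilde F_n-F|=F\le\zeta\sqrt F$. At a point where $F>\zeta^2$ we have $|F_n-F|\le3\zeta\sqrt F$ and $|\widetilde F_n-F_n|\le\lambda_n\le4\zeta\sqrt F$. In both cases $|\widetilde F_n-F|\le7\zeta\sqrt F\le4\sqrt{\lambda_nF}$. The trimming is symmetric, so the same argument applies to $1-F$.
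\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Put $r=\sqrt{m/N}$. Let the constant $c$ of the theorem be so small that $r\le1$, $\{|z|\le4r\}\subset D$, and $\lambda_n\le1/4$. We work on the event of Lemma \ref{lem:cdf}. Fix $g$ and $\mu$, and write $K=K^g_\mu$ and $\widehat K=\widehat K^g_\mu$. Adding a constant to $g$ does not change $\widehat K-K$, so we may assume $\int g\,d\mu=0$. Then $|K(z)|\le N|z|^2/2$ on $D$, and Chernoff's bound with parameter $\pm4r$ gives
\begin{align}
\min\{F(t),1-F(t)\}\le e^{8m-4r|t|}.
\end{align}
For $|z|\le r$, integration by parts and Lemma \ref{lem:cdf} yield
\begin{align}
\Big|\int e^{zt}d\widetilde F_n(t)-e^{K(z)}\Big|\le r\int e^{r|t|}|\widetilde F_n-F|\,dt\le4\sqrt{\lambda_n}\,e^{4m}\,r\int e^{-r|t|}dt=8\sqrt{\lambda_n}\,e^{4m}.
\end{align}
On this disc $|e^{K(z)}|\ge e^{-m/2}$, and \eqref{eq:n_upper} says that $\sqrt{\lambda_n}\le c^{m/2}r^m$. The ratio of the two moment generating functions therefore differs from $1$ by at most $8(e^5\sqrt c)^mr^m$, which is at most $1/2$ for small $c$. Taking its logarithm,
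\begin{align}
\sup_{|z|\le r}|\widehat K(z)-K(z)|\le16(e^5\sqrt c)^mr^m .
\end{align}
By Cauchy's estimate, each of the first $m$ Taylor coefficients of $\widehat K-K$ has modulus at most $16(e^5\sqrt c)^m$. By \eqref{eq:weights}, after decreasing $c$ once more,
\begin{align}
\big|T_{m,t}[\widehat K]-T_{m,t}[K]\big|\le16(Ce^5\sqrt c)^m\le\rho^m/m^2 .
\end{align}
This bound is uniform in $g$ and $\mu$. Combining it with \eqref{eq:bias} completes the proof.
\end{proof}

\subsection{Proof of the Lower Bound}\label{sec:proof_lower}
Exchanging $Q$ and $P$ and replacing $(\alpha,g)$ by $(1-\alpha,-g)$ preserves the problem, so we assume $\alpha\ge1/2$. Then $\rho=\varphi(\alpha)$, where $\varphi(w)=\tanh(\pi w/4a)$.

We perturb a Gaussian by a function that vanishes to order $m$ at its mean. Let $L=N/2\geq1$, let $\cN_y$ be the Gaussian law on $\R$ with mean $y$ and variance $1/L$, and let $\xi$ denote a standard normal variable. Define
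\begin{align}
f(w)=\kappa\,m^{-2}\varphi(w)^me^{-w^2},\qquad\tau=\frac a{4m},
\end{align}
where $\kappa\in(0,1)$ is a small constant depending on $\alpha$ and $a$. The constants $C$ below do not depend on $\kappa$. The identity
\[
|\tanh(x+iy)|^2=\frac{\cosh2x-\cos2y}{\cosh2x+\cos2y}
\]
shows that $|\varphi(w)|^2\le(4m+\pi)/(4m-\pi)$ for $|\Im w|\le a+2\tau$. Since $\varphi'=\frac\pi{4a}(1-\varphi^2)$, on this strip we have
\begin{align}\label{eq:f}
|f^{(j)}(w)|\le C\kappa\,m^{j-2}e^{-(\Re w)^2/2},\qquad j=0,1,2 .
\end{align}
The perturbation $Lf$ can be of order $N$. The main point is that it nevertheless creates no zeros.

\begin{lemma}\label{lem:saddle}
Let $f$ be real on $\R$, holomorphic on $\{|\Im w|\le a+2\tau\}$, and satisfy \eqref{eq:f} with $\kappa$ sufficiently small. Let $y\in\{0,1\}$ and $u,v\in[-1,1]$. Then $g(w)=L(w+vf(w))$ is $(S_a,N)$-zero-free under $d\mu\propto e^{uLf}d\cN_y$.
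\end{lemma}
\begin{proof}
Let $z\in S_{a+\tau}$. Complete the square and move the contour of integration to the line $w=y+z+t$, $t\in\R$. This is permitted because $f$ is bounded on the strip. We obtain
\begin{align}
\int e^{zg+uLf}d\cN_y=e^{L(yz+z^2/2)}J(z),\qquad J(z)=\E\exp\big(Lh_z(\xi/\sqrt L)\big),
\end{align}
where $h_z(t)=(u+vz)f(y+z+t)$. For $|\Im t|\le\tau$ and $w=y+z+t$ we have $|u+vz|\le C(1+|\Re w|)(1+|t|)$. So \eqref{eq:f} gives, uniformly in $z$,
\begin{align}\label{eq:h}
|h_z^{(j)}(t)|\le C\kappa\,m^{j-2}(1+|t|),\qquad j=0,1,2 .
\end{align}
We claim that $J$ has a holomorphic logarithm on $S_{a+\tau}$ with
\begin{align}\label{eq:logJ}
|\log J|\le C\kappa L/m^2 .
\end{align}
There are two cases.

1) $L\le m^2$: By \eqref{eq:h}, $|Lh_z(\xi/\sqrt L)|\le C\kappa Lm^{-2}(1+|\xi|)$. Hence $|J-1|\le C\kappa L/m^2\le1/2$, and the principal logarithm satisfies \eqref{eq:logJ}.

2) $L>m^2$: By \eqref{eq:h}, for small $\kappa$ the map $h_z'$ sends the disc $\{|t|\le\tau\}$ into itself with Lipschitz constant at most $1/2$. Its fixed point $t_z=h_z'(t_z)$ satisfies $|t_z|\le C\kappa/m$. It is holomorphic in $z$, being a uniform limit of iterates. Shifting the contour by $t_z$ gives
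\begin{align}\label{eq:saddle}
J(z)=\exp\big(L(h_z(t_z)-t_z^2/2)\big)\;\E\exp\big(L\omega_z(\xi/\sqrt L)\big),
\end{align}
where $\omega_z(s)=h_z(t_z+s)-h_z(t_z)-h_z'(t_z)s$. We have $|\omega_z(s)|\le C\kappa s^2$ for all real $s$. For $|s|\le1$ this follows from \eqref{eq:h} with $j=2$, and for $|s|>1$ from \eqref{eq:h} with $j=0,1$. The expectation in \eqref{eq:saddle} therefore differs from $1$ by at most $\E e^{C\kappa\xi^2}-1=O(\kappa)$, and we may take its principal logarithm. The exponent in the first factor is at most $C\kappa L/m^2$ in modulus. Since $L/m^2>1$, this proves \eqref{eq:logJ}.

Cauchy's estimate on discs of radius $\tau$ now gives $|(\log J)''|\le C\kappa L/(m\tau)^2\le L$ on $S_a$, for small $\kappa$. Thus $|(K^g_\mu)''|=|L+(\log J)''|\le2L=N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\sigma=1$ if $\alpha\le1$ and $\sigma=-1$ if $\alpha>1$. Define
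\begin{align}\label{eq:pairs}
Q_0=Q_1=\cN_1,\qquad P_0=\cN_0,\qquad dP_1=Z^{-1}e^{\sigma Lf}d\cN_0,
\end{align}
where $Z$ is the normalizing constant. Let $\Gamma=\{g_0,g_1\}$, with $g_0(w)=Lw$ and $g_1(w)=L(w-\sigma f(w))$. Then $g_i-\log(dQ_i/dP_i)$ is constant. Both critics are increasing for small $\kappa$, so $V=1$. By Lemma \ref{lem:saddle}, both are $(S_a,N)$-zero-free under all three measures. Hence both pairs satisfy Assumption \ref{as:main}.

\emph{The samples are indistinguishable.} On the real line $|\varphi(w)|\le\min\{1,\pi|w|/4a\}$. Since $m\ge2$ is even, for small $\kappa$ we have
\begin{align}
0\le f(w)\le\min\big\{\kappa m^{-2}(Cw)^m,\ w^2/16\big\}.
\end{align}
Using $|e^x-1|\le|x|e^{|x|}$ and $\E[\xi^{2m}e^{\xi^2/8}]\le(Cm)^m$, we find
\begin{align}\label{eq:s}
s\equiv\big\|e^{\sigma Lf}-1\big\|_{L^2(\cN_0)}\le\kappa Lm^{-2}(Cm/N)^{m/2}.
\end{align}
If $Cm/N\le1$, this is at most $C\kappa/m\le1/2$. Hence $|Z-1|\le s$, $|\log Z|\le2s$, and
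\[
R_1(P_1\|P_0)\le\chi^2(P_1\|P_0)\le4s^2 .
\]
Under \eqref{eq:n_lower} with $c$ small, \eqref{eq:s} gives $4ns^2\le\kappa^2$. By Pinsker's inequality, the two laws of the data are at total variation distance at most $\kappa\le1/5$.

\emph{The divergences are separated.} The normalized geometric mixture of $\cN_1$ and $\cN_0$ with exponents $\alpha$ and $1-\alpha$ is $\cN_\alpha$. Substituting \eqref{eq:pairs} in the definition of $R_\alpha$ therefore gives, also for $\alpha=1$,
\begin{align}\label{eq:gap}
\alpha\big(R_\alpha(Q_1\|P_1)-R_\alpha(Q_0\|P_0)\big)=\Lambda^{-\sigma Lf}_{\cN_\alpha}(\alpha-1)+\log Z .
\end{align}
Jensen's inequality gives $\Lambda(t)\le\Lambda(0)$ for $t\le0$ and $\Lambda(t)\ge\Lambda(0)$ for $t\ge0$. By the choice of $\sigma$,
\begin{align}\label{eq:gap2}
\big|\Lambda^{-\sigma Lf}_{\cN_\alpha}(\alpha-1)\big|\ge L\int f\,d\cN_\alpha\ge\frac13e^{-(\alpha+1)^2}\,\kappa L\,\frac{\rho^m}{m^2}.
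\end{align}
In the last step we restricted the integral to $[\alpha,\alpha+1]$, which has probability at least $1/3$. If $m\le cN$ with $c$ small, \eqref{eq:s} shows that $|\log Z|$ is at most half of the right side of \eqref{eq:gap2}. The two divergences thus differ by at least $2cN\rho^m/m^2$.

An estimator with error less than $cN\rho^m/m^2$ identifies the pair. The two error probabilities of any test sum to at least $4/5$, so one of them is at least $2/5$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
Let $\psi(x)=x\log(N/x)$, which increases on $(0,N/e]$. For an integer $2\le j\le cN$ and $n\geq 2$, Theorem \ref{thm:upper} with $\delta=1/3$ and Theorem \ref{thm:lower} give
\begin{align}
\epsilon^*(n)&\le CN\rho^j/j^2&&\text{if }\ \log n\ge\psi(j)+Cj+\log(CV\log n),\label{eq:up}\\
\epsilon^*(n)&\ge cN\rho^j/j^2&&\text{if }\ \log n\le\psi(j)-Cj-2\log N\ \text{ and $j$ is even}.\label{eq:low}
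\end{align}

1) For large $N$ we have $1\le m\le2A\log N$, and $\psi'\ge\frac12\log N$ on $[1,3A\log N]$. For $j$ in this range, the terms added to $\psi(j)$ in \eqref{eq:up} and \eqref{eq:low} are $O(\log N)$. Since $\log n=\psi(m)$, there is a constant integer $k$ such that \eqref{eq:up} applies with $j=\lfloor m\rfloor-k$, provided $j\ge2$, and \eqref{eq:low} applies with the smallest even $j\ge m+k$. These shifts change $\rho^m/m^2$ by bounded factors. If $\lfloor m\rfloor-k<2$, the upper bound follows from \eqref{eq:trivial}.

2) The hypotheses imply that $m_\epsilon$ and $\log N$ are $o(\psi(m_\epsilon))$, and that $\psi(j)\sim\psi(m_\epsilon)$ whenever $j\sim m_\epsilon$. For the upper bound, apply \eqref{eq:up} with $j=\lceil m_\epsilon\rceil$; eventually $CN\rho^j/j^2\le\epsilon$. For the lower bound, apply \eqref{eq:low} with the largest even $j\le m_\epsilon-\sqrt{m_\epsilon}$; eventually $cN\rho^j/j^2>\epsilon$.
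\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:real}]
We may enlarge $I$ to a symmetric interval and assume $\alpha\ge1/2$. Use \eqref{eq:pairs} and the critics $g_0,g_1$ with $f=\kappa f_0$, where $0\le f_0\le1$ is smooth, equals $1$ on $[\alpha,\alpha+1]$, and vanishes outside $[\alpha/2,\alpha+2]$.

For small $\kappa$ we have $0<g_i'\le6L/5$. Moreover, for $t\in I$, the tilt of any of the three measures by $e^{tg_i}$ has a density $e^{-W}$ with $W''\ge3L/4$. The Brascamp-Lieb inequality $\Var(g)\le\E[(g')^2/W'']$ \cite{BL} then gives $(K_\mu^{g_i})''(t)\le2L=N$.

The quantity $s$ defined in \eqref{eq:s} is now at most $e^{\kappa L}\cN_0([1/4,\infty))^{1/2}\le e^{\kappa L-L/64}$. Thus $4ns^2\to0$ for $n\le e^{cN}$, if $\kappa$ and $c$ are small. By \eqref{eq:gap} and Jensen's inequality, the divergences differ by at least $(\kappa L/3-2s)/\alpha$. The testing argument above completes the proof.
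\end{proof}

\subsection{Proof of the Dimension-Free Rate}\label{sec:proof_local}
We use the standard fact that a graph of degree at most $d$ has at most $(ed)^k$ connected sets of size $k$ containing a given site.

\begin{proof}[Proof of Theorem \ref{thm:local}]
Constants here may also depend on $d$, $B$, and $b$. Fix $\mu\in\{Q,P\}$, with empirical measure $\mu_n$. For a set $A$ of at most $m$ sites let
\begin{align}
\Delta_A=\sup_{g\in\Gamma,\ t\in\R^A}\big|(\mu_n-\mu)(g_i>t_i\text{ for all }i\in A)\big| .
\end{align}
These sets are intersections of at most $m$ sets from classes of VC dimension at most $V$. By Sauer's lemma they have VC dimension at most $Cm^2V$. For a class of VC dimension $v$ the expected uniform deviation is at most $C\sqrt{v/n}$ \cite[Theorem 8.3.23]{Vershynin}, so $\E\Delta_A\le Cm\sqrt{V/n}$.

\emph{One coefficient.} Let $|\nu|\le m$, let $A$ be the support of $\nu$, and let $|z_i|\le b$ for $i\in A$. The formula
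\[
e^{z_ig_i}=1_{g_i>-1}+\int_0^Bz_ie^{z_it}1_{g_i>t}\,dt
\]
represents $e^{z_ig_i}$ as a mixture of indicators with total variation at most $e^{bB}$. Multiplying over $i\in A$,
\begin{align}
\Big|\int\exp\Big(\sum_{i\in A}z_ig_i\Big)d(\mu_n-\mu)\Big|\le e^{bBm}\Delta_A .
\end{align}
By item 2 of Assumption \ref{as:local}, the Taylor series of $\log\int\exp(\sum_{i\in A}z_ig_i)d\mu$ converges on this polydisc and is bounded by $m$. So the integral has modulus at least $e^{-m}$.

Put $\eta=e^{(bB+1)m}\Delta_A$. If $\eta\le1/2$, the empirical and true logarithms differ by at most $2\eta$ on the polydisc, and Cauchy's estimate bounds the difference of their $\nu$th coefficients by $2\eta b^{-m}$. Clipping does not increase this error, since $|k_\nu|\le b^{-|\nu|}$. If $\eta>1/2$, clipping bounds the error by $2b^{-m}\le4\eta b^{-m}$. Hence
\begin{align}\label{eq:one}
\E\sup_{g\in\Gamma}|\widehat k_\nu-k_\nu|\le C^m\sqrt{V/n}.
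\end{align}

\emph{All coefficients.} The $j$th Taylor coefficient of $K^g_\mu$ is $\sum_{|\nu|=j}k_\nu$. Summing item 2 of Assumption \ref{as:local} over the sites bounds the discarded terms:
\begin{align}
\sum_{|\nu|\le m,\ \ell(\nu)>\ell}|k_\nu|\le Nb^{-m}e^{-b\ell}.
\end{align}
There are at most $NC^\ell$ connected sets of size at most $\ell$, and each supports at most $2^{\ell+m}$ multi-indices with $|\nu|\le m$. Combining these bounds with \eqref{eq:one}, \eqref{eq:weights}, and \eqref{eq:bias},
\begin{align}
\E\sup_{g\in\Gamma}\big|\widehat H_\alpha[g]-H_\alpha[g]\big|\le CN\Big(\rho^m+C^me^{-b\ell}+C^{\ell+m}\sqrt{V/n}\Big).
\end{align}
Take $\ell=C_1m$, with the integer $C_1$ so large that the second term in parentheses is at most $\rho^m$. The third term is then at most $C_2^m\sqrt{V/n}$ for some $C_2\geq1$. The choice
\[
m=\max\Big\{2,\Big\lfloor\frac{\log(n/V)}{2\log(C_2/\rho)}\Big\rfloor\Big\}
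\]
proves the theorem with $c=\log(1/\rho)/(2\log(C_2/\rho))$.
\end{proof}

\subsection{Applying Theorem \ref{thm:local} to Gibbs Measures}\label{sec:proof_gibbs}
Consider a model whose polymers are the nonempty connected sets of $\cG$. Assume that intersecting polymers are incompatible, and that incompatible polymers intersect or are adjacent. Let the weight $w_z(S)$ depend only on $(z_i)_{i\in S}$, be holomorphic on the polydisc $\{|z_i|\le r\}$, and satisfy $|w_z(S)|\le\overline w(S)$ there. Let $\Xi(z)$ be the sum of $\prod w_z(S)$ over all families of pairwise compatible polymers.

\begin{lemma}\label{lem:KP}
Suppose that for some $\gamma\in(0,1]$,
\begin{align}\label{eq:KP}
\sum_{S\ni i}\overline w(S)e^{3\gamma|S|}\le\frac\gamma{d+1}\quad\text{for every site }i .
\end{align}
Then $\Xi\ne0$ and $|\log\Xi|\le N$ on the polydisc. The Taylor coefficients of $\log\Xi$ satisfy item 2 of Assumption \ref{as:local} with $b=\min\{\gamma,r(1-e^{-\gamma})\}$.
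\end{lemma}
\begin{proof}
We use the Koteck\'y-Preiss criterion \cite{KP} in the form of \cite[Theorem 5.4]{FV}. Suppose nonnegative weights $w'$ satisfy $\sum_{S'}w'(S')e^{\gamma|S'|}\le\gamma|S|$ for every $S$, where the sum is over the polymers incompatible with $S$. Then the cluster expansion converges absolutely for all weights dominated by $w'$. Moreover, the clusters that contain a polymer through the site $i$ have total absolute $w'$-weight at most $\sum_{S\ni i}w'(S)e^{\gamma|S|}$.

By \eqref{eq:KP}, this applies to $w'(S)=\overline w(S)e^{2\gamma|S|}$. Grouping clusters by their union, which is connected, we get
\begin{align}
\log\Xi(z)=\sum_S\Phi_S(z),\qquad\sum_{S\ni i}e^{2\gamma|S|}\sup|\Phi_S|\le1,
\end{align}
where $\Phi_S$ depends only on $(z_i)_{i\in S}$. This proves the first claim. By Cauchy's estimate, the Taylor coefficients of $\Phi_S$ satisfy
\[
\sum_\nu|\Phi_{S,\nu}|b^{|\nu|}\le(1-b/r)^{-|S|}\sup|\Phi_S|\le e^{\gamma|S|}\sup|\Phi_S| .
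\]
Only multi-indices supported in $S$ contribute, and for these $e^{b\ell(\nu)}\le e^{\gamma|S|}$. Summing over $S\ni i$ proves the second claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gibbs}]
The argument is the same for both measures, so we treat $P$.

1) Chains: Let $\cG$ be the path on $\{1,\dots,N\}$. Fix $t\in[-T,T]$ and let $d\mu_t\propto e^{tg}dP$. Under $\mu_t$ the variables $x_0,\dots,x_N$ form a Markov chain. Its transition kernels are proportional to $e^{(U_i+tg_i)(x,y)}\pi_i'(dy)$ for some probability measures $\pi_i'$, and so they dominate $(1-\theta)\pi_i'$, where $1-\theta=e^{-2\beta(1+T)}$. The pairs $W_i=(x_{i-1},x_i)$ also form a Markov chain. For $i<j$, Doeblin's coupling shows that the operator
\[
\mathsf R_{ij}h=\E[h(W_j)\mid W_i=\cdot\,]-\E h(W_j)
\]
has norm at most $A\theta^{j-i}$ on bounded functions, where $A=2/\theta$.

Put $f_i=e^{z_ig_i}-1$, so that $|f_i|\le\eta\equiv e^{r\beta}-1$ for $|z_i|\le r$. Expand $\E\prod_i(1+f_i)$ as a sum over subsets of sites. Evaluate each term by the Markov property, writing each conditional expectation as the unconditional expectation plus $\mathsf R_{ij}$. Every unconditional expectation splits the term into two factors. It follows that $\E\prod_i(1+f_i)=\Xi(z)$, where compatible means disjoint, only intervals have nonzero weight, and
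\begin{align}
w_z([i,j])=\sum_{k\geq1}\ \sum_{i=i_1<\dots<i_k=j}\E\big[f_{i_1}\mathsf R_{i_1i_2}\big(f_{i_2}\cdots\mathsf R_{i_{k-1}i_k}f_{i_k}\big)\big].
\end{align}
Each summand has modulus at most $\eta(A\eta)^{k-1}\theta^{j-i}$, so $|w_z([i,j])|\le\eta((1+A\eta)\theta)^{j-i}$.

Choose $\gamma\in(0,1]$ with $\theta e^{3\gamma}<1$, and then $r$ so small that \eqref{eq:KP} holds. Both choices are independent of $t$ and $N$. Lemma \ref{lem:KP} with $t=0$ gives the decay of the joint cumulants. For general $t$, take all the $z_i$ equal to $z$ and use $K^g_P(t+z)=K_P^g(t)+K^g_{\mu_t}(z)$. Cauchy's estimate shows that $g$ is $(D,8N/r^2)$-zero-free on $D=\{|\Re z|<T,\ |\Im z|<r/2\}$.

2) High temperature: Let $\cG$ join the sites at distance at most $2$ in the given graph, so that $d\le d_0^2$. Take $r=2T$ and $f_i=e^{U_i+z_ig_i}-1$. Then $|f_i|\le\eta\equiv e^{\beta(1+r)}-1$. Functions $f_i$ indexed by disjoint, nonadjacent subsets of $\cG$ are independent under $\pi$. Hence $\int\prod_i(1+f_i)d\pi=\Xi(z)$, where compatible means disjoint and nonadjacent, and $w_z(S)=\int\prod_{i\in S}f_i\,d\pi$.

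We have $|w_z(S)|\le\eta^{|S|}$. With $\gamma=1$, the left side of \eqref{eq:KP} is at most $\sum_{k\ge1}(e^4d\eta)^k$, so \eqref{eq:KP} holds for small $\beta$. Finally, $\int\exp(\sum_iz_ig_i)dP=\Xi(z)/\Xi(0)$. Lemma \ref{lem:KP} and Cauchy's estimate give both claims, with $D=\{|z|<T\}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BHLM} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20, 2019.
\bibitem{Barvinok} A.~Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.
\bibitem{MINE} M.~I. Belghazi, A.~Baratin, S.~Rajeshwar, S.~Ozair, Y.~Bengio, A.~Courville, and D.~Hjelm. Mutual information neural estimation. In \emph{ICML}, 2018.
\bibitem{BDKRW} J.~Birrell, P.~Dupuis, M.~A. Katsoulakis, L.~Rey-Bellet, and J.~Wang. Variational representations and neural network estimation of R\'enyi divergences. \emph{SIAM J. Math. Data Sci.}, 3, 2021. arXiv:2007.03814.
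\bibitem{BS} A.~Block and A.~Shetty. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535, 2026.
\bibitem{BBL} S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9, 2005.
\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn-Minkowski and Pr\'ekopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem{CD} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28, 2018.
\bibitem{CHR} O.~Chehab, A.~Hyv\"arinen, and A.~Risteski. Provable benefits of annealing for estimating normalizing constants: importance sampling, noise-contrastive estimation, and beyond. In \emph{NeurIPS}, 2023.
\bibitem{CoD} O.~Costin and G.~V. Dunne. Uniformization and constructive analytic continuation of Taylor series. \emph{Comm. Math. Phys.}, 392, 2022.
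\bibitem{DT} L.~Demanet and A.~Townsend. Stable extrapolation of analytic functions. \emph{Found. Comput. Math.}, 19, 2019.
\bibitem{FG} C.~Flindt and J.~P. Garrahan. Trajectory phase transitions, Lee-Yang zeros, and high-order cumulants in full counting statistics. \emph{Phys. Rev. Lett.}, 110, 2013.
\bibitem{FV} S.~Friedli and Y.~Velenik. \emph{Statistical Mechanics of Lattice Systems}. Cambridge University Press, 2017.
\bibitem{Hummer} G.~Hummer. Fast-growth thermodynamic integration: error and efficiency analysis. \emph{J. Chem. Phys.}, 114, 2001.
\bibitem{KVA} B.~D. Kim, L.~R. Varshney, and D.~Alabi. Optimal guarantees for auditing R\'enyi differentially private machine learning. arXiv:2605.21938, 2026.
\bibitem{Kolmogorov} V.~Kolmogorov. A faster approximation algorithm for the Gibbs partition function. In \emph{COLT}, 2018.
\bibitem{KP} R.~Koteck\'y and D.~Preiss. Cluster expansion for abstract polymer models. \emph{Comm. Math. Phys.}, 103, 1986.
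\bibitem{LY} T.~D. Lee and C.~N. Yang. Statistical theory of equations of state and phase transitions. II. Lattice gas and Ising model. \emph{Phys. Rev.}, 87, 1952.
\bibitem{MS} D.~McAllester and K.~Stratos. Formal limitations on the measurement of mutual information. In \emph{AISTATS}, 2020.
\bibitem{Mendelson} S.~Mendelson. Approximating $L_p$ unit balls via random sampling. \emph{Adv. Math.}, 386, 2021.
\bibitem{NWJ} X.~Nguyen, M.~J. Wainwright, and M.~I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. \emph{IEEE Trans. Inform. Theory}, 56, 2010.
\bibitem{PR} V.~Patel and G.~Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. \emph{SIAM J. Comput.}, 46, 2017.
\bibitem{Poole} B.~Poole, S.~Ozair, A.~van den Oord, A.~Alemi, and G.~Tucker. On variational bounds of mutual information. In \emph{ICML}, 2019.
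\bibitem{RXG} B.~Rhodes, K.~Xu, and M.~U. Gutmann. Telescoping density-ratio estimation. In \emph{NeurIPS}, 2020.
\bibitem{SE} J.~Song and S.~Ermon. Understanding the limitations of variational mutual information estimators. In \emph{ICLR}, 2020.
\bibitem{SG} S.~Sreekumar and Z.~Goldfeld. Neural estimation of statistical divergences. \emph{J. Mach. Learn. Res.}, 23, 2022.
\bibitem{SK} S.~Sreekumar and K.~Kato. Deviation inequalities for R\'enyi divergence estimators via variational expression. arXiv:2508.09382, 2025.
\bibitem{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Zwanzig} R.~W. Zwanzig. High-temperature equation of state by a perturbation method. I. Nonpolar gases. \emph{J. Chem. Phys.}, 22, 1954.
\end{thebibliography}

\end{document}
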